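# Why Is the Most Frequent Element Hard for One Attention Layer?

Claude

*Autonomous unpublished manuscript*

## Abstract

Yehudai et al. (2024) proved that a one-layer transformer can report the largest token count in a sequence only if $dhp=\Omega(\min\{m,n\})$. Here $d$ is the head dimension, $h$ the number of heads, $p$ the precision, $m$ the vocabulary size and $n$ the sequence length. Their proof simulates the transformer by a communication protocol and invokes the lower bound for set disjointness. We give a direct counting proof of a few lines. Filling the second half of the input with one token forces the model to reveal how often that token occurs in the first half, so the attention layer must retain the whole histogram of the first half. The argument treats all $m$ and $n$ together and uses no external lower bound. It also gives a stronger inequality, which is optimal up to a constant factor.

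## 1 Introduction

Counting is a basic test of what attention can extract from a long context. Yehudai et al. (2024) studied how its difficulty depends on the vocabulary size. Alongside several constructions and an analysis of their limits, they proved one impossibility theorem for all one-layer transformers, whatever the MLP. This is their Theorem 5.1, and it is the result we reprove. It concerns the Most Frequent Element (MFE) task, which asks for the largest number of times any token occurs, and it states that $dhp=\Omega(\min\{m,n\})$.

The answer to MFE is a single number between $1$ and $n$. Why should computing it require so many bits? The reason can be seen in an example:

> *A sequence begins with four hidden letters and continues with b b b b b a. Its most frequent letter occurs seven times. How many of the hidden letters are b?*

The answer is two, because no other letter can overtake b. Replacing the run of b's by a run of another letter reveals the hidden count of that letter instead. Moreover, this replacement shifts the sums computed by attention by an amount that does not depend on the hidden letters. The sums for one input therefore determine every hidden count.

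Counting the possible histograms completes the proof. Section 4.1 contains the whole argument. The two short results that follow it, on optimality and on rounding, are supplements and are not used in the proof.

## 2 Related Work

The only earlier proof of the theorem that we know is that of Yehudai et al. (2024), which follows Sanford et al. (2023) and is retained in the expanded version of their paper. It encodes two bit strings using three families of tokens, evaluates attention by a three-message protocol, and applies the communication lower bound for set disjointness. Small vocabularies are handled separately, by shortening the context. The connection between disjointness and maximum frequency goes back to Alon et al. (1996).

For other tasks, one message is known to suffice. Peng et al. (2024) split the numerator and denominator of attention into partial sums, obtaining a message of $h(d+1)p$ bits, and apply this to function composition. Sanford et al. (2024) use a similar message to reduce the INDEX problem to the induction heads task. Our use of the additivity of attention comes from these works. Substituting INDEX for disjointness in the original MFE proof would shorten its protocol, but would leave the encoding of bits as tokens and the separate treatment of small vocabularies.

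Distinguishing prefixes by their continuations is a standard method for streaming lower bounds (see Trevisan and Williams, 2012). The closest precedent for our counting step is Karp et al. (2003), who argue that an online algorithm for finding the items above a frequency threshold must remember the counts seen by the middle of the stream.

Our contribution is to apply these ideas to inputs consisting of an arbitrary prefix and one long run. On these inputs the model's answer is a prefix count plus a known constant. This removes the encoding, the protocol, the communication lower bound and the case distinction.

## 3 Problem Setup

Write $[m]=\{1,\dots,m\}$. For a sequence $x$ over $[m]$, let $c_t(x)$ be the number of occurrences of token $t$, and call $c(x)=(c_1(x),\dots,c_m(x))$ its *histogram*. A model solves MFE if it outputs
$$\operatorname{MFE}(x)=\max_t c_t(x)$$
for every $x\in[m]^n$. The length $n$ is fixed, and the weights may depend on $m$ and $n$. Logarithms are to base 2.

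We use the model of Yehudai et al. (2024), with the following notation:

- $h$ is the number of heads and $d$ is the dimension of each head.
- $\boldsymbol z_i=\boldsymbol v_{x_i}+\boldsymbol p_i$ is the sum of the token embedding and the positional embedding at position $i$. Both embeddings are arbitrary.
- $Q_j,K_j,V_j$ are the query, key and value maps of head $j$.
- $p$ is the precision. All arithmetic, including the softmax, is exact and takes place in $p$-bit registers.

At the last position, head $j$ computes weights, a normalizer and an output:
$$
w_{ij}=e^{\langle K_j\boldsymbol z_i,\,Q_j\boldsymbol z_n\rangle},\qquad
s_j=\sum_{i=1}^n w_{ij},\qquad
\boldsymbol o_j=\frac1{s_j}\sum_{i=1}^n w_{ij}V_j\boldsymbol z_i\in\mathbb R^d. \tag{1}
$$
The answer is an arbitrary function of $\boldsymbol o_1,\dots,\boldsymbol o_h$ and $\boldsymbol z_n$. This covers a residual connection and an MLP of any width and depth.

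The lower bound uses just one consequence of the precision assumption: each $s_j$, and each coordinate of each $\boldsymbol o_j$, takes at most $2^p$ values.

## 4 Analyzing Most Frequent Element

We first prove the lower bound. We then show that it is optimal, and discuss rounded arithmetic.

### 4.1 Attention Must Retain a Histogram

**Theorem 4.1.** *Let $m\ge2$, $n\ge4$ and $k=\lfloor n/2\rfloor-1$. Every one-layer transformer that solves MFE satisfies*
$$
h(d+1)p\;\ge\;\log\binom{k+m-1}{k}\;\ge\;\min\{k,m-1\}.
$$

Since $2d\ge d+1$, $k\ge n/5$ and $m-1\ge m/2$, this gives
$$dhp\ge\min\{m,n\}/10.$$
The same inequality is trivial if $m=1$ or $n\le3$. Thus Theorem 5.1 of Yehudai et al. (2024) follows for all $m$ and $n$.

*Proof.* For a prefix $u\in[m]^k$ and a token $t\in[m]$, consider the input
$$
x^{u,t}=(u_1,\dots,u_k,\ \underbrace{t,\dots,t}_{n-k-1},\ 1).
$$
The run occupies at least half of the positions, so $t$ is a most frequent token and
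$$
\operatorname{MFE}(x^{u,t})=c_t(u)+(n-k-1)+\mathbf 1[t=1]. \tag{2}
$$

For inputs $x$ ending in $1$, let $S(x)=(s_j,\ s_j\boldsymbol o_j)_{j\in[h]}$. This vector determines the model's answer, and it takes at most $2^{h(d+1)p}$ values. By (1), it is a sum over positions whose $i$-th term depends only on $i$ and $x_i$. The prefix terms therefore cancel in
$$
S(x^{u,t})-S(x^{u,1}),
$$
so this difference does not depend on $u$.

Hence $S(x^{u,1})$ determines $S(x^{u,t})$ for every $t$, and by (2) it determines the histogram of $u$. There are $\binom{k+m-1}{k}$ such histograms, which proves the first inequality. The second holds because $\binom{a+b}{a}=\prod_{i=1}^a\frac{b+i}{i}\ge2^a$ whenever $a\le b$. $\square$

**Remarks:** 1) Every input in the proof has length exactly $n$. Even when $m$ is much smaller than $n$, we assume nothing about the model on shorter sequences.

2) The final token serves only to fix the attention query. If the answer is read at a special token outside the vocabulary, put that token last and delete $\mathbf 1[t=1]$ from (2).

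3) The order of summation and division in (1) is irrelevant. The products $s_j\boldsymbol o_j$ appear only in the analysis, and the model need not store them.

### 4.2 The Bound Is Optimal

Although the proof uses only inputs that end in a long run, it loses at most a constant factor.

**Proposition 4.2.** *For $m\ge2$ and $n\ge4$, the smallest value of $dhp$ among one-layer transformers that solve MFE is*
$$\Theta\!\left(\log\binom{n+m-1}{n}\right).$$

The proof is in Appendix A. This quantity is $\Theta(m\log(n/m))$ when $n\ge2m$, and $\Theta(n\log(m/n))$ when $m\ge2n$. Theorem 4.1 thus improves the original bound by a logarithmic factor in the ratio of $m$ and $n$.

### 4.3 Rounding Does Not Avoid the Bound

The expanded version of Yehudai et al. (2024) assumes $p$-bit calculations without specifying that they are exact, so we also address rounding.

Suppose each head accumulates its numerator and denominator from left to right, with any deterministic rounding, and then divides. The $h(d+1)$ accumulators after position $k$ depend only on $u$, and they determine the answer on $x^{u,t}$ for every $t$. By (2) they determine $c(u)$, so Theorem 4.1 holds unchanged.

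Other implementations make separate passes for the largest logit, the normalizer and the output. Appendix B shows that $dhp=\Omega(\min\{m,n\})$ holds for these too.

## 5 Conclusion

A long run of one token turns a question about the largest count into a question about that token's count. A single attention layer with a fixed query summarizes the prefix independently of the run, so its summary must answer all such questions. This proves the MFE lower bound and identifies the right measure of its difficulty: the logarithm of the number of histograms.

## 6 Limitations

Like the original theorem, our result concerns one layer, finite precision and correctness on every input. The argument does not extend directly to two layers, where a position's contribution can depend on other tokens. Nor does it apply to the Query Count task, where changing the token to be counted also changes the attention query. Finally, the construction in Proposition 4.2 uses a very large MLP. It establishes optimality only in the setting of the theorem, where the MLP is unrestricted.

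## A Proof from Section 4.2

*Proof of Proposition 4.2.* Let $H=\binom{n+m-1}{n}$ be the number of histograms of length-$n$ sequences, and note that $H\ge n$. Since $n\le5k$, the positions split into five blocks of length at most $k$. The block histograms determine the full histogram, so $H\le\binom{k+m-1}{k}^5$. Theorem 4.1 now gives $dhp\ge(\log H)/10$.

For the upper bound we encode the histogram as a scalar sum and then decode it, as in Zaheer et al. (2017). Choose $b$ uniformly from $[H^2]^m$. Two distinct histograms $c,c'$ satisfy $c\cdot b=c'\cdot b$ with probability at most $H^{-2}$. To see this, condition on all entries of $b$ except one at which $c$ and $c'$ differ. There are fewer than $H^2$ pairs, so we can fix $b$ for which $c\mapsto c\cdot b$ is injective on histograms.

Take $h=1$, $d=2$, $\boldsymbol v_t=(nb_t,0)$, $\boldsymbol p_i=0$, $Q=K=0$ and $V(\alpha,\beta)=(0,\alpha)$. The second coordinate of the attention output is $y=c(x)\cdot b$, and the residual connection leaves it unchanged. The function
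$$\Lambda(z)=\operatorname{ReLU}(z+1)-2\operatorname{ReLU}(z)+\operatorname{ReLU}(z-1)$$
equals $\mathbf 1[z=0]$ on the integers. Therefore the MLP
$$y\mapsto\sum_c\big(\max_t c_t\big)\,\Lambda(y-c\cdot b),$$
where $c$ ranges over all $H$ histograms, outputs $\operatorname{MFE}(x)$. When the division in (1) is done last, every number computed is an integer of absolute value $H^{O(1)}$. Hence $p=O(\log H)$ suffices for exact arithmetic. $\square$

## B Proof from Section 4.3

Suppose each head makes three left-to-right passes, with accumulators of $1$, $1$ and $d$ registers and fixed initial values. The update at position $i$ may be any deterministic function of $i$, $x_i$, $x_n$, the current accumulator and the results of earlier passes. The answer depends only on $x_n$ and the results of the passes.

We show that solving MFE requires $dhp=\Omega(\min\{m,n\})$. The method is the standard fooling-set argument (Kushilevitz and Nisan, 1997). Bhattamishra et al. (2024) likewise account for the largest logit in their simulation of attention.

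*Proof.* Let $a=\min\{\lfloor m/4\rfloor,\lfloor(n-1)/2\rfloor\}$. We may assume $a\ge1$. Write $n=2a\ell+r$ with $\ell\ge1$ and $1\le r\le2a$.

For each $a$-element set $A\subset[2a]$, let $x^A$ list the elements of $A$, then those of $[2a]\setminus A$, then $\ell-1$ copies of $(1,\dots,2a)$, and finally $(2a+1,\dots,2a+r)$. All these inputs have length $n$, the same last token, and answer $\ell$. Record each accumulator after position $a$ and at the end of its pass. The record has $2h(d+2)p$ bits.

Suppose $A\ne B$ have the same record. Form an input from the first $a$ tokens of $x^A$ and the remaining tokens of $x^B$. By induction on the passes, each pass runs as on $x^A$ through position $a$, continues as on $x^B$, and ends with their common result. The model therefore answers $\ell$. But a token in $A\setminus B$ occurs $\ell+1$ times, a contradiction.

The records are thus distinct, and $2h(d+2)p\ge\log\binom{2a}{a}\ge a$. $\square$
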